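# Nearly Optimal Orders of Projections for Reversible Continuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval solvers narrow domains by projecting primitive constraints. HC4 follows the expression trees, whereas HC3 may use any order. Goualard and Granvilliers found that worst-case analysis favours HC3 and that experiments favour HC4. We determine how many projections the best order needs on a given system, up to a factor $O(\log^2p)$, where $p$ is the number of primitives. The result is asymptotic in the accuracy. It holds in exact arithmetic, near a regular solution to which propagation contracts, for square systems whose coupling is symmetric up to scaling. The number is given by a convex program and is attained by a variant of HC4 in which each primitive has its own period. A loss of order $\sqrt{\log p}$ in this characterization is unavoidable. On the Moré–Cosnard benchmark with $n$ variables, plain HC4 is within $O(\log^2 n)$ of every order, while revising the primitives in random order is $\Omega(n)$ times slower.

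## 1 Introduction

Since the work of Davis [8], continuous constraints have been solved by narrowing the interval domains of their variables, one constraint at a time. The limit of this process is the same for all fair orders [1], but its cost is not. The HC3 algorithm splits the constraints into binary and ternary primitives and leaves the choice of the next primitive open. The HC4 algorithm of Benhamou et al. [5] applies the same projections in two sweeps over each expression tree.

Goualard and Granvilliers [13] compared the two by counting projections. Their worst-case bound for HC4 exceeds that for HC3 by a factor $n$, the number of variables. Yet HC4 won all their experiments, by a margin that grew with the size of the constraints. They attributed this to the local use of information, and pointed to a connection with free-steering Gauss–Seidel methods, developed in [12]. Behind this discrepancy lies a question that worst-case bounds cannot answer: *on a given system, how many projections does the best order need, and do tree sweeps come close to it?*

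Earlier results do not settle it. Van Emden and Moa [17] order the primitives so as to evaluate one expression. Belotti et al. [4] and Bordeaux et al. [6] study the complexity of computing the limit. For Gauss–Seidel with a symmetric nonnegative Jacobi matrix, Varga [18] showed that no permutation of the equations more than doubles the Jacobi rate. This is the closest precedent, but it evaluates every equation as a whole, once per sweep. Frommer and Szyld [11] give convergence guarantees for random and greedy choices of equations, and Avrachenkov et al. [2] raise the problem of optimal scheduling for Markov chains. Frisk et al. [10] prove worst-case lower bounds for schedules of single terms over semirings. An order of projections may refresh a part of an expression, leave another part out of date, and iterate for a long time on a subsystem. We need a lower bound that covers all such orders on each individual system.

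The contribution of this paper is such a bound, with an algorithm that nearly meets it. We consider square systems in exact arithmetic, near a regular solution to which propagation contracts. We count projections per unit of accuracy as the accuracy tends to infinity. To a system of $p$ primitives we attach the value $K$ of a convex program.

- A multirate variant of HC4 has cost at most $2K$.
- If the system is *reversible*, that is, its coupling matrix is symmetric up to scaling, every order has cost at least $K/(128\log_2^2 4p)$. The factor does not depend on the coefficients, the conditioning or the shape of the expressions.
- On some reversible systems the best order has cost $O(K/\sqrt{\log p})$, so the factor cannot be made constant.

We also exhibit both sides of the discrepancy. On one benchmark of [13], plain HC4 is nearly optimal and beats random orders by a factor $\Omega(n)$. On another reversible system it loses a factor $\Omega(n)$ to the multirate variant.

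Section 2 reduces propagation near a solution to a linear model. Section 3 presents the convex program and the algorithm. Arbitrary orders are analyzed in Section 4. We compare plain HC4 with HC3 in Section 5, and discuss the scope of the results in Section 6.

## 2 Bounds Consistency near a Solution

### 2.1 Systems of Primitives

A *projection* takes a primitive, a variable $z$ in its scope and a box $D$. It replaces the domain $D[z]$ by the hull of the values that $z$ takes on the solutions of the primitive in $D$. Projections are monotone with respect to inclusion of boxes. We write $\rho(\cdot)$ for the spectral radius.

**Definition 1 (Regular system).** A *regular system* consists of $p$ primitives on variables $z_1,\dots,z_p$, of which the first $n$ are the *user variables*, and of a solution $z^*$, such that:

1. near $z^*$, primitive $g$ is equivalent to $z_g=F_g(z)$, where $F_g$ is a $C^1$ function, with nonzero partial derivatives, of the other variables in its scope (its *inputs*);
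2. the graph with an arc $h\to g$ for each input $z_h$ of $g$ is strongly connected, $p\ge2$, and every cycle contains a user variable;
3. the matrix $A_{gh}=|\partial F_g/\partial z_h(z^*)|$ satisfies $\rho(A)<1$.

The main examples are *tree systems*. One decomposes each of $n$ equations separately into binary and ternary primitives, selects one occurrence of the $i$th user variable in the $i$th equation, and orients the expression tree towards that occurrence. Each fresh variable is then an input of exactly one primitive. User variables may occur several times in an equation. Definition 1 also allows shared subexpressions.

A *path* $P\colon j\to i$ is a sequence of arcs $j\to g_1\to\dots\to g_k=i$ whose ends are user variables, possibly equal, and whose inner vertices are not. Its primitives are $g_1,\dots,g_k$. Its *gain* $b_P$ is the product of the entries of $A$ along it. In a sum over paths, $j$ and $i$ always denote the start and the end of $P$.

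**Definition 2 (Coupling and reversibility).** The *coupling matrix* is the $n\times n$ matrix $B_{ij}=\sum_{P\colon j\to i}b_P$. Its *asymmetry* $\sigma\in[1,\infty]$ is the infimum of the numbers $\sigma'$ for which some vector $w>0$ satisfies $w_iB_{ij}\le\sigma' w_jB_{ji}$ for all $i,j$. The system is *reversible* if $\sigma=1$.

The matrix $B$ is irreducible. Moreover $\rho(B)<1$, since $\sum_kB^k$ is a submatrix of $\sum_kA^k$. We put
$$\gamma=-\ln\rho(B)>0 .$$
For a tree system with Jacobian $J$ in which no equation repeats a variable, $B_{ij}=|J_{ij}/J_{ii}|$ for $j\ne i$. A symmetric Jacobian therefore gives a reversible system. Note that $A$ itself is far from symmetric.

**Definition 3 (Cost of an order).** Fix a sufficiently small initial box with $z^*$ in its interior. The *accuracy* of a box is $\ln(1/\varepsilon)$, where $\varepsilon$ is the largest width of a user variable. If an order needs $T(\Lambda)$ projections to reach accuracy $\Lambda$, its *cost* is $\limsup_{\Lambda\to\infty}T(\Lambda)/\Lambda$. The *optimal cost* is $\kappa^*=\liminf_{\Lambda\to\infty}T^*(\Lambda)/\Lambda$, where $T^*(\Lambda)$ is the length of a shortest sequence of projections that reaches accuracy $\Lambda$.

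Thus $\kappa^*$ is a lower bound for every strategy, however adaptive, even if choosing the next projection is free.

### 2.2 A Linear Model for the Widths

The *linear model* with matrix $A$ starts from a vector of radii $r>0$ with $Ar\le r$. Projecting primitive $g$ on $z_g$, which we call *applying* $g$, sets $r_g\gets(Ar)_g$. Every other projection is an idle step.

The radii remain positive, they never increase, and $Ar\le r$ persists. Since $A$ is irreducible, all ratios $r_g/r_h$ are then bounded by a constant that depends only on $A$.

**Proposition 1 (Linearization).** *Let $r^0>0$ satisfy $Ar^0<r^0$. For every small $\eta>0$, the following holds for all small enough $\delta>0$. Any sequence of projections takes $z^*+[-\delta r^0,\delta r^0]$ to a box $D$ with*
$$z^*+[-r^-,r^-]\subseteq D\subseteq z^*+[-r^+,r^+],$$
*where $r^\pm$ result from the same sequence in the linear models $(1\pm\eta)A$ started at $\delta r^0$.*

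*Proof.* For small $\delta$, the partial derivatives of each $F_g$ keep their signs on the initial box, and their absolute values lie within a factor $1\pm\eta$ of the entries of $A$. By the mean value theorem, the range of $F_g$ on a sub-box $z^*+[-r,r]$ lies between the intervals with centre $z_g^*$ and radii $(1\pm\eta)(Ar)_g$.

As $(1+\eta)Ar^0\le r^0$, the initial box satisfies $F_g(D)\subseteq D[z_g]$ for all $g$. In a box with this property, every choice of the inputs of $g$ extends to a solution of $g$. A projection on an input therefore changes nothing. Applying $g$ sets $D[z_g]=F_g(D)$, which preserves the property. The two inclusions follow by induction. ∎

Such an $r^0$ exists because $\rho(A)<1$. By monotonicity, the lower inclusion extends to larger initial boxes and the upper inclusion to smaller ones.

## 3 A Multirate Version of HC4

### 3.1 Choosing the Periods

Suppose that primitive $g$ is applied each time the accuracy has grown by $\theta_g$. If the applications are aligned in sweeps, information on a path waits only for the slowest primitive of that path. This suggests setting
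$$\theta_P=\max_{g\in P}\theta_g,\qquad B(\theta)_{ij}=\sum_{P\colon j\to i}b_Pe^{\theta_P}.$$

**Definition 4 (Period program).** A vector $\theta>0$ is *feasible* if $\rho(B(\theta))\le1$. We define
$$K=\min\Big\{\sum_{g=1}^p\frac1{\theta_g}\ :\ \theta\text{ feasible}\Big\}.$$

The constant vector $\theta_g=\gamma$ is feasible, and feasible vectors are bounded, so the minimum is attained. Feasibility means that some $y\in\mathbb R^n$ satisfies $\sum_{P\text{ ending at }i}b_Pe^{\theta_P+y_j-y_i}\le1$ for all $i$. The program is thus convex in $(\theta,y)$. For a tree system it has one exponential term per unselected occurrence of a user variable.

We shall use Jensen's inequality in the following form. If $y\ge\sum_kb_ky_k$ and $\pi=\sum_kf_k$, all these numbers being positive, then
$$-\pi\ln y\ \le\ \sum_kf_k\ln\frac{f_k}{\pi b_k}-\sum_kf_k\ln y_k. \tag{1}$$

Given a positive probability vector $f$ on the paths, write $f_{ij}=\sum_{P\colon j\to i}f_P$. We call $f$ a *flow* if $\sum_jf_{ij}=\sum_jf_{ji}$ for every $i$, and we denote this common value by $\pi_i$. The flow is *symmetric* if $f_{ij}=f_{ji}$ for all $i,j$. Put
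$$I(f)=\sum_Pf_P\ln\frac{f_P}{\pi_ib_P}.$$
The *Perron flow* of $B(\theta)$ is $f_P=l_ib_Pe^{\theta_P}v_j/\rho(B(\theta))$, where $l,v$ are left and right Perron vectors with $\sum_il_iv_i=1$. The first part of the next proposition is the classical variational formula for the Perron root [9].

**Proposition 2 (Flows and feasibility).**

1. *For every $\theta\in\mathbb R^p$ and every flow $f$,*
$$\sum_Pf_P\theta_P-I(f)\le\ln\rho(B(\theta)),$$
*with equality for the Perron flow of $B(\theta)$. In particular $I(f)\ge\gamma$.*
2. *Let $0<s<1$ and let $\eta$ be small enough. If $\theta$ is feasible for one of the matrices $A$, $(1-\eta)A$, $(1+\eta)A$, then $s\theta$ is feasible for all three.*

*Proof.* Apply (1), with weights $f_P$, to $\rho(B(\theta))v_i=\sum_Pb_Pe^{\theta_P}v_j$, and sum over $i$. The terms in $\ln v$ cancel because $f$ is a flow. For the Perron flow, $\pi_i=l_iv_i$, and substitution gives equality.

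The first part implies $\ln\rho(B(s\theta))\le s\ln\rho(B(\theta))-(1-s)\gamma$. Replacing $A$ by $(1\pm\eta)A$ changes $\ln\rho(B(\theta))$ by $O(p\eta)$, uniformly in $\theta$. The second part follows. ∎

Consequently the values of $K$, $\gamma$ and $\sigma$ for $(1\pm\eta)A$ tend to those for $A$ as $\eta\to0$. Also, approximate derivatives suffice to choose good periods.

### 3.2 The Algorithm

Call an ordering of the primitives *directional* if the primitives of every path appear in the order of the path. Such an ordering exists by condition 2 of Definition 1.

In a tree system, calling the revising procedure HC4revise on each constraint in turn applies the primitives in a directional order. Indeed, the forward sweep applies those oriented towards the root. The backward sweep then applies those leading from the root to the selected occurrence. The algorithm of Table 1 performs such sweeps and skips the primitives that are not due.

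**Table 1.** Propagation by multirate sweeps

```
Algorithm: MULTIRATE-HC4
Input: a regular system, a box, a feasible vector θ
1. τ ← min_g θ_g
2. foreach primitive g do k_g ← ⌊log2(θ_g / τ)⌋
3. for t = 0, 1, 2, ... until the box is accurate enough do
4.    foreach g such that 2^(k_g) divides t, in directional order do
5.       project primitive g on z_g
```

Rounding periods to powers of two is a familiar device in inventory theory [16]. The induction below is the usual one for iterations with bounded delays [7].

**Proposition 3 (Cost of MULTIRATE-HC4).** *On a regular system, the algorithm asymptotically gains accuracy at least $\tau$ per round. With an optimal $\theta$, its cost is at most $2K$.*

*Proof.* Consider first the linear model. Let $R(t)$ be the vector of user radii at the start of round $t$. Choose $v\ge R(0)$ with $B(\theta)v\le v$. For $t\ge1$ and a path $P$, let $t_P$ be the largest multiple of $\max_{g\in P}2^{k_g}$ that is smaller than $t$. Then $\tau(t-t_P)\le\theta_P$.

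Expand $R_i(t)$ backwards along the paths, replacing each radius by the sum that last defined it. All primitives of $P$ were applied in order during round $t_P$. Hence the value of $r_j$ reached along $P$ was read no earlier than the start of that round, and
$$R_i(t)\le\sum_{P\text{ ending at }i}b_PR_j(t_P).$$
By induction, $R(t)\le e^{-\tau t}v$. For an optimal $\theta$, the first $t$ rounds use at most $p+t\sum_g2^{-k_g}\le p+2\tau Kt$ projections.

For the actual system, fix $s<1$. The vector $s\theta$ defines the same schedule and is feasible for $(1+\eta)A$ when $\eta$ is small. Proposition 1, used with $s=1/2$, shows that a small initial box converges to $z^*$. For any $s<1$, we may then restart the argument at a late round divisible by all the periods, and obtain the rate $s\tau$. ∎

## 4 Theoretical Analysis of Arbitrary Orders

The lower bound rests on an energy function of the logarithms of the radii. When $z_j$ narrows while a path $j\to i$ is not refreshed, either $z_i$ narrows using outdated information, or the two variables drift apart. We charge both events to the energy, whose total variation is proportional to the accuracy gained.

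### 4.1 The Age of Information on a Path

Let $L=\lceil\log_2p\rceil$ and $H=2^L$. Consider any run of the linear model, padded with idle steps so that its length $T$ is a positive multiple of $H$. Let $r(t)$ be the radii after $t$ steps, and put
$$\xi_g(t)=-\ln r_g(t),\qquad \Lambda=\min_{i\le n}\big(\xi_i(T)-\xi_i(0)\big).$$

A time $s\in\{0,\dots,T-1\}$ is a *mark* of $g$ if step $s+1$ applies $g$ or if $H$ divides $s$. Let $N_g$ be the number of marks of $g$. Then
$$\sum_gN_g\le T+pT/H\le2T. \tag{2}$$
On each path $P$, choose a primitive with the fewest marks, and call these the marks of $P$. Their number is $N_P=\min_{g\in P}N_g$. For $t\ge1$, let $\lambda_P(t)$ be the largest mark of $P$ smaller than $t$.

**Proposition 4 (Outdated radii).** *For every user variable $i$ and every $t\ge1$,*
$$r_i(t)\ge\sum_{P\text{ ending at }i}b_P\,r_j(\lambda_P(t)).$$

*Proof.* Put $\nu_g(t)=s$ if step $s+1$ is the last application of $g$ among the first $t$ steps, and $\nu_g(t)=0$ if there is none. In both cases $r_g(t)\ge\sum_hA_{gh}r_h(\nu_g(t))$. Expanding along the paths gives $r_i(t)\ge\sum_Pb_Pr_j(t_P)$, where $t_P=\nu_{g_1}\circ\dots\circ\nu_{g_k}(t)$.

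Each $\nu_g$ is nondecreasing and satisfies $\nu_g(t)\le t$. Thus $t_P\le\nu_g(t)$ for every $g\in P$, and so $t_P\le\lambda_P(t)$. The claim follows since $r_j$ never increases. ∎

### 4.2 An Energy Inequality

The dyadic decomposition in the next proof is that of Rademacher and Menshov. See Lewko and Lewko [14] for its use with square variations.

**Proposition 5 (Energy inequality).** *There is a constant $C_0$, depending only on the system and on $r(0)$, such that every run and every symmetric flow $c$ satisfy*
$$\Lambda^2\sum_P\frac{c_P}{N_P}\ \le\ 32(L+1)^2\big(I(c)\Lambda+C_0\big).$$

*Proof.* Let $\pi_i=\sum_jc_{ij}$ and $a_i=\sum_{P\text{ ending at }i}c_P\ln\frac{c_P}{\pi_ib_P}$, so that $\sum_ia_i=I(c)$. For $\xi\in\mathbb R^n$ define
$$Q(\xi)=\frac14\sum_Pc_P(\xi_i-\xi_j)^2,\qquad\Phi(\xi)=\sum_ia_i\xi_i-Q(\xi).$$
Since $c$ is symmetric, $\partial_i\Phi(\xi)=a_i-\sum_jc_{ij}(\xi_i-\xi_j)$. Applying (1) to Proposition 4 gives, for $t\ge1$,
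$$\partial_i\Phi(\xi(t))\ \ge\sum_{P\text{ ending at }i}c_P\big(\xi_j(t)-\xi_j(\lambda_P(t))\big)\ \ge\ 0. \tag{3}$$
For $s<t$, the increment $\Delta=\xi(t)-\xi(s)$ is nonnegative. As $\Phi$ is quadratic,
$$\Phi(\xi(t))-\Phi(\xi(s))=\langle\nabla\Phi(\xi(t)),\Delta\rangle+Q(\Delta), \tag{4}$$
and both terms on the right are nonnegative.

Put $E=\Phi(\xi(T))-\Phi(\xi(0))$. The ratios of the radii are bounded, so $\xi_i(T)-\xi_i(0)=\Lambda+O(1)$ for all $i$. The numbers $a_i$ and $Q(\xi(0))$ are bounded uniformly over all flows. Hence
$$E\le I(c)\Lambda+C_0. \tag{5}$$

*One interval.* The marks of a path $P\colon j\to i$ cut $[0,T]$ into $N_P$ intervals. Write $\delta_P=\xi_i-\xi_j$. For one of these intervals $U=[s,s']$, let $y(t)=\xi_j(t)-\xi_j(s)$ and
$$\beta_{P,U}=y(s'),\qquad \omega_{P,U}=\max_{t\in U}|\delta_P(s')-\delta_P(t)|,$$
$$X_{P,U}=\sum_{t=s+1}^{s'}y(t)\big(\xi_i(t)-\xi_i(t-1)\big).$$
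Substitute $\xi_i=\xi_j+\delta_P$ and sum the second part by parts:
$$X_{P,U}=\sum_{t=s+1}^{s'}\big(y(t)-y(t-1)\big)\Big(y(t)+\delta_P(s')-\delta_P(t-1)\Big).$$
As $y$ is nondecreasing and $y(s)=0$, this is at least $\frac12\beta_{P,U}^2-\beta_{P,U}\,\omega_{P,U}\ge\frac14\beta_{P,U}^2-\omega_{P,U}^2$. Therefore
$$\beta_{P,U}^2\le4X_{P,U}+4\omega_{P,U}^2. \tag{6}$$

*The terms $X$.* For $s<t\le s'$ we have $\lambda_P(t)=s$. Summing (4) over the single steps of the run and using (3) gives
$$\sum_Pc_P\sum_UX_{P,U}\le E. \tag{7}$$

*The terms $\omega$.* Call $V=[k2^\ell,(k+1)2^\ell]\subseteq[0,T]$ *dyadic* if $k$ is an integer and $0\le\ell\le L$. Let $\delta_P(V)$ be the increment of $\delta_P$ over $V$. The dyadic intervals of a given length tile $[0,T]$, so (4) gives, for each $\ell$,
$$\sum_{|V|=2^\ell}\ \sum_Pc_P\,\delta_P(V)^2\le4E.$$
The multiples of $H$ are marks, so each $U$ lies in one dyadic interval of length $H$. Every subinterval $[t,s']$ of $U$ is then a union of at most $2L$ nonoverlapping dyadic intervals. By the Cauchy–Schwarz inequality, $\omega_{P,U}^2\le2L\sum_{V\subseteq U}\delta_P(V)^2$. For a fixed $P$, each $V$ lies in at most one $U$. Hence
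$$\sum_Pc_P\sum_U\omega_{P,U}^2\le8L(L+1)E. \tag{8}$$

*Conclusion.* For each $P$ we have $\sum_U\beta_{P,U}\ge\Lambda$, and thus $\sum_U\beta_{P,U}^2\ge\Lambda^2/N_P$. By (6), (7) and (8),
$$\Lambda^2\sum_P\frac{c_P}{N_P}\le\big(4+32L(L+1)\big)E\le32(L+1)^2E,$$
and (5) completes the proof. ∎

### 4.3 The Cost of the Best Order

**Theorem 1 (Near-optimality of multirate sweeps).** *Consider a regular system of $p$ primitives with finite asymmetry $\sigma$, and let $\alpha=1+\frac{\ln\sigma}{2\gamma}$. Then*
$$\frac{K}{128\,\alpha\log_2^2(4p)}\ \le\ \kappa^*\ \le\ 2K.$$
*In particular, on every reversible regular system, the cost of MULTIRATE-HC4 with optimal periods is at most $256\log_2^2(4p)$ times the optimal cost.*

*Proof.* The upper bound is Proposition 3. For the lower bound, take any run of the linear model, with the notation of Section 4.1. Choose $\mu>0$ such that the vector $\theta_g=\mu/N_g$ satisfies $\rho(B(\theta))=1$. This is possible because the spectral radius increases continuously from $e^{-\gamma}$ to infinity with $\mu$. Since $\theta$ is feasible, (2) gives
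$$K\le2T/\mu. \tag{9}$$

Let $f$ be the Perron flow of $B(\theta)$. We have $\theta_P=\mu/N_P$, so Proposition 2 gives
$$\mu\sum_P\frac{f_P}{N_P}=I(f)\ge\gamma. \tag{10}$$

This flow need not be symmetric. Define its reverse by $f'_P=f_{ji}\,b_P/B_{ij}$ for $P\colon j\to i$. Because $\sigma$ is finite, $f'$ is positive. It satisfies $f'_{ij}=f_{ji}$, so it is a flow with the same $\pi$ as $f$. Exchanging $i$ and $j$, and using $\sum f_{ij}\ln\pi_j=\sum f_{ij}\ln\pi_i$, we get
$$I(f')=\sum_{i,j}f_{ij}\ln\frac{f_{ij}}{\pi_iB_{ij}}+\sum_{i,j}f_{ij}\ln\frac{B_{ij}}{B_{ji}},$$
where the sums run over the pairs with $B_{ij}>0$. The first sum is at most $I(f)$ by the log-sum inequality. The second is at most $\ln\sigma$, since the scaling factors of Definition 2 cancel along a flow.

The flow $c=(f+f')/2$ is symmetric. By the convexity of $x\ln x$ and by (10),
$$I(c)\le I(f)+\tfrac12\ln\sigma\le\alpha I(f),\qquad\sum_P\frac{c_P}{N_P}\ge\frac{I(f)}{2\mu}.$$
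Proposition 5 now yields
$$\frac\Lambda\mu\le64(L+1)^2\Big(\alpha+\frac{C_0}{\gamma\Lambda}\Big).$$
With (9) and $L+1\le\log_2(4p)$, we obtain
$$\frac T\Lambda\ \ge\ \frac{K}{128\log_2^2(4p)\,\big(\alpha+C_0/(\gamma\Lambda)\big)}.$$
The constant $C_0$ does not depend on the run, the padding adds at most $H$ steps, and $\Lambda$ differs from the accuracy by $O(1)$. This proves the bound for the linear model.

For the actual system, the initial box contains a box of the form used in Proposition 1. So $\kappa^*$ is at least the bound just proved for $(1-\eta)A$. Let $\eta\to0$. ∎

### 4.4 The Factor Is Not Constant

**Proposition 6 (Gain from nested orders).** *There are reversible linear tree systems, with $p$ arbitrarily large, for which $\kappa^*=O(K/\sqrt{\log p})$.*

*Proof.* Let $d\ge4$ and $\phi=d^{-1/2}$. Put $q_\ell=\phi2^{-\ell}$ for $1\le\ell\le d$, and $q_0=1-\sum_{\ell\ge1}q_\ell$. For $a\in\{0,1\}^d$, let $a^\ell$ be $a$ with bit $\ell$ flipped, and let $a^0=a$. With $\gamma>0$ to be chosen, consider
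$$x_a=\sum_{\ell=0}^de^{-\gamma}q_\ell\,x_{a^\ell},$$
and select the occurrences on the left. Compute term $\ell$ by a chain of $2^\ell$ multiplications by constants. Nest the sum so that this term goes through at most $\ell+1$ additions. The corresponding path, denoted $(a,\ell)$, has at most $2^{\ell+1}$ primitives, and the $2^\ell$ in its chain belong to no other path. The system is reversible and $p=\Theta(4^d)$.

The Perron flow of $B$ is $f_{(a,\ell)}=2^{-d}q_\ell$. A feasible $\theta$ satisfies $\sum_Pf_P\theta_P\le\gamma$ by Proposition 2, and $\sum_g1/\theta_g\ge\sum_{a,\ell}2^\ell/\theta_{(a,\ell)}$. By Cauchy–Schwarz,
$$\gamma K\ge\Big(\sum_{a,\ell}\sqrt{2^\ell f_{(a,\ell)}}\Big)^2\ge d^{3/2}2^d .$$
It remains to show that $\gamma\kappa^*=O(d2^d)$.

*The order.* We build random words over the letters $(a,\ell)$. A *$0$-block* for $a$ is the letter $(a,0)$. An *$\ell$-block* for a subcube with free bits $1,\dots,\ell$ treats its two halves along bit $\ell$ in an order decided by a fair coin. For each half it lists two independent $(\ell-1)$-blocks, followed by the letters $(a,\ell)$ for all $a$ in that half. Executing a letter means applying the primitives of its path in order. A $d$-block contains each letter $(a,\ell)$ exactly $2^{d-\ell}$ times, so it costs $O(d4^d)$ projections.

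Concatenate independent $d$-blocks and execute the letters from last to first. Start with user radii $1$ and with $r_g=(Ar)_g$ for the fresh variables. A multiple of this box contains any given initial box. Expanding backwards as in Proposition 3 bounds the final radius $r_a$ by $\mathbb E\,e^{-\gamma Z}$, where $Z$ counts the moves of the following walker. It starts at vertex $a$ and at the beginning of the word. It draws $\ell$ with probability $q_\ell$, advances past the next letter $(a,\ell)$, moves to $a^\ell$, and repeats until the word ends.

*The walker.* Before each draw, let the walker advance until just before the next letter $(a,0)$ of its current vertex. This can only decrease $Z$. Let $u$ be the number of letters $(a,0)$ behind it, and $y_\ell$ the fractional part of $u/2^\ell$.

A move with $\ell=0$ adds $1$ to $u$. A move with $\ell\ge1$ adds $-2^\ell y_\ell$ if the walker is in the first half of its $\ell$-block, and $2^\ell(1-y_\ell)$ otherwise. The coin of a block is revealed only by such a move. The expected increment of this move is thus $2^\ell s_\ell$, where:

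- $s_\ell=\frac12-y_\ell$ if the coin is unrevealed, and we then put $h_\ell=2^{\ell-1}(y_\ell^2-y_\ell)$;
- $s_\ell=1-y_\ell$ if it is revealed, since the walker is then in the second half, and we put $h_\ell=2^{\ell-1}(1-y_\ell)^2$.

A move in direction $k<\ell$ that adds $\Delta$ to $u$ has $|\Delta|\le2^k$, and it adds $-s_\ell\Delta+\Delta^2/2^{\ell+1}$ to $h_\ell$. This also holds when the move leaves the block, since both formulas vanish at $y_\ell=1$ and the first vanishes at $y_\ell=0$. A move with $k\ge\ell$ adds at most $2^\ell$ to $h_\ell$. So the expected increment of $h_\ell$ is at most
$$-s_\ell\Big(q_0+\phi\sum_{1\le k<\ell}s_k\Big)+2^{-\ell-1}+\tfrac52\phi .$$
The expected increment of $Y=u+\phi\sum_{\ell\ge1}h_\ell$ is therefore at most
$$q_0+\phi(1-q_0)\sum_\ell s_\ell-\phi^2\sum_{k<\ell}s_ks_\ell+\tfrac12\phi+\tfrac52d\phi^2\ \le\ 6 .$$
Here we used $|s_\ell|\le1$, $1-q_0\le\phi$ and $-\sum_{k<\ell}s_ks_\ell\le\frac12\sum_\ell s_\ell^2$.

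The increments of $Y$ are $O(2^d)$, and $|Y-u|\le2^d$. By Azuma's inequality, on an infinite word we have $u\le7M+2^d$ after $M$ moves, except with probability $\exp(-\Omega(M4^{-d}))$. Choose $\gamma$ so small that this is at most $e^{-\gamma M}$. With $\lceil7M/2^d\rceil+2$ blocks, the expectation of $\sum_ar_a$ is then at most $2^{d+1}e^{-\gamma M}$. Some word attains this bound, and for large $M$ it uses $O(d2^dM)$ projections. ∎

## 5 Plain HC4 vs. HC3

### 5.1 Estimates for Tree Systems

Let $f$ be the Perron flow of $B$, so that $I(f)=\gamma$. Let $f_g=\sum_{P\ni g}f_P$ be the flow through primitive $g$, and define
$$m=\Big(\sum_P\sqrt{f_P}\Big)^2,\qquad S=\Big(\sum_g\sqrt{f_g}\Big)^2 .$$
One may read $m$ as the number of occurrences of variables that matter for convergence. It equals the number of paths when $f$ is uniform.

**Proposition 7 (Cost of plain HC4).** *On a regular tree system, calling HC4revise cyclically on the constraints has cost at most $3p/\gamma$, and $K\ge m/(2\gamma)$. If the system is reversible, this order is thus within a factor $O\big(\frac pm\log^2p\big)$ of the optimal cost.*

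*Proof.* One pass uses at most $3p$ projections. It contains a round of MULTIRATE-HC4 for the feasible vector $\theta_g=\gamma$, so Proposition 3 gives the first claim.

A path of a tree system is determined by its first arc. Each primitive is therefore the first one of at most two paths. For a feasible $\theta$, Cauchy–Schwarz and Proposition 2 give
$$m\le\Big(\sum_Pf_P\theta_P\Big)\Big(\sum_P\frac1{\theta_P}\Big)\le2\gamma\sum_g\frac1{\theta_g}.$$
The last claim follows from Theorem 1. ∎

The cost of HC3 depends on how it selects primitives. We analyze two rules that ignore the directions of the trees. Every revision is counted, including those that change no domain.

**Proposition 8 (Cost of random orders).** *Consider a regular tree system.*

1. *If the primitives to revise are drawn independently with any fixed probabilities $q_g>0$, the expected accuracy after $T$ revisions is at most $(\gamma/S+o(1))T$.*
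2. *If a uniformly random permutation of the primitives is repeated cyclically, the expected cost is at least $S/(2\gamma)$.*

*Proof.* We work in the linear model, where all the $\xi_g$ are within $O(1)$ of the accuracy. Let $f(h,g)$ be the flow through the arc $h\to g$. Both the inflow and the outflow of $g$ equal $f_g$. By (1), just after $g$ is applied,
$$f_g\xi_g\le a_g+\sum_hf(h,g)\xi_h,\qquad\text{where } a_g=\sum_hf(h,g)\ln\frac{f(h,g)}{f_gA_{gh}}. \tag{11}$$
Along a path $P$, the product of the ratios $f(h,g)/f_g$ telescopes to $f_P/\pi_i$. Hence $\sum_ga_g=I(f)=\gamma$.

For the first rule, (11) shows that $\sum_g(f_g/q_g)\xi_g$ grows by at most $\gamma$ per step in expectation. By Cauchy–Schwarz, $\sum_gf_g/q_g\ge S$.

For the second rule, call $h\to g$ a *back arc* if $g$ precedes $h$ in the permutation. Summing (11) over one pass shows that $\sum_{\text{back arcs}}f(h,g)\xi_h$ grows by at most $\gamma$ per pass. The cost is thus at least $\frac p\gamma\sum_{\text{back arcs}}f(h,g)$. The expectation of this quantity is $\frac p{2\gamma}\sum_gf_g\ge S/(2\gamma)$.

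For the actual system, keep $f$, replace $A$ by $(1-\eta)A$, use Proposition 1, and let $\eta\to0$. ∎

### 5.2 Two Test Problems

HC4 had its largest reported advantage in [13] on the `moré-cosnard` problem. We take it in its standard form [15], with $h=1/(n+1)$ and $t_j=jh$:
$$x_k+\frac h2\Big[(1-t_k)\sum_{j\le k}t_j(x_j+t_j+1)^3+t_k\sum_{j>k}(1-t_j)(x_j+t_j+1)^3\Big]=0 .$$
The sums are accumulated from left to right and the leading $x_k$ is selected. This gives a tree system with $p=\Theta(n^2)$.

**Proposition 9 (Costs on `moré-cosnard`).** *At its unique solution in $[-\frac12,0]^n$, this system is regular and reversible. Cyclic HC4 has cost $O(n^2)$, and $\kappa^*=\Omega(n^2/\log^2n)$. The rules of Proposition 8 need $\Omega(n^3)$ revisions per unit of accuracy, in the sense stated there.*

*Proof.* Put $y_j=x_j+t_j+1$, $w_k=t_k(1-t_k)$ and $G_{kj}=h\min(t_k,t_j)(1-\max(t_k,t_j))$. The system reads $x_k=-\frac12\sum_jG_{kj}y_j^3$. The row sums of $G$ are $w_k/2\le1/8$. On $[-\frac12,0]^n$ we have $y_j\in[\frac12,2]$, so the right-hand side maps this cube into itself and contracts it by a factor $3/4$.

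At the fixed point, $B_{kj}=\frac32G_{kj}y_j^2$, with one path for each pair $(k,j)$. Hence $\rho(B)\le3/4$, which gives $\rho(A)<1$, and $y_k^2B_{kj}$ is symmetric. Furthermore,
$$\tfrac38\,h\,w_kw_j\le B_{kj}\le6h\,w_k .$$
The lower bound gives $\rho(B)=\Omega(1)$, so $\gamma=\Theta(1)$.

Normalize the right Perron vector by $h\sum_jv_j=1$. The upper bound gives $v_k=O(w_k)$. Then $h\sum_jw_jv_j=\Omega(h\sum_jv_j^2)=\Omega(1)$, and the lower bound gives $v_k=\Omega(w_k)$. The left Perron vector is proportional to $(y_k^2v_k)_k$. Therefore $f_{kj}=\Omega(w_k^2w_j^2/n^2)$, and $m=\Omega(n^2)$.

Finally, take $t_k\in[\frac12,\frac34]$ and $t_j\in[\frac14,\frac12]$. The addition that appends term $j$ in equation $k$ carries the paths from all earlier terms, and their total flow is $\Omega(1/n)$. There are $\Omega(n^2)$ such additions, so $S=\Omega(n^3)$. Apply Theorem 1 and Propositions 7 and 8. ∎

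The worst-case factor $n$ of [13] is nonetheless real. Let $n\ge4$ be even, group the variables in pairs $\{i,i'\}$, and consider the reversible system
$$x_i=\Big(1-\frac2n\Big)x_{i'}+\frac1{n^2}\Big(\sum_{j\ne i,i'}x_j\Big).$$

**Proposition 10 (Cost of revising whole constraints).** *On this system, MULTIRATE-HC4 with optimal periods has cost $O(n^2)$, while every sequence of calls to HC4revise has cost $\Omega(n^3)$.*

*Proof.* In each equation, give the period $1/(4n)$ to the primitives on the path from $x_{i'}$, and $1/2$ to the others. The row sums of $B(\theta)$ are at most $(1-2/n)e^{1/(4n)}+e^{1/2}/n\le1$. Hence $K=O(n^2)$.

In the linear model, $r_{i'}\ge(1-2/n)r_i$ and $r_i\ge(1-2/n)r_{i'}$ hold at all times. A call on equation $i$ changes no user radius except $r_i$, so it multiplies $r_i$ by at least $(1-2/n)^2$. Each of the $n$ equations thus needs $\Omega(n)$ calls per unit of accuracy, and each call uses $\Omega(n)$ projections. ∎

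## 6 Discussion

On reversible regular systems, a propagation order has little to gain beyond choosing how often to apply each primitive and aligning these applications in sweeps. Priority queues, adaptive rules, and inner iterations such as the S-boxes tested in [13] all produce sequences of projections. By Theorem 1, none of them improves on MULTIRATE-HC4 by more than $O(\log^2p)$.

Section 5 supports the explanation by locality proposed by Goualard and Granvilliers. In a random order, information waits at every primitive of a path, whereas in a sweep it waits only once. Plain HC4 is nearly optimal when most of each constraint matters for convergence. When only a small part matters it can lose a factor $n$, which separate periods recover.

Some hypothesis on the coupling is necessary. For the directed cycle $x_{i+1}=e^{-\gamma}x_i$, with indices modulo $n$, we have $K=n/\gamma$, while following the cycle has cost $1/\gamma$. Among the other benchmarks of [13], `bratu` has a symmetric coupling matrix. The `feigenbaum` and `broyden-banded` problems have one-way dependencies and fall outside the theorem. Reversibility also underlies the energy interpretation of whole-variable updates in [3]. Here the energy is applied to logarithms of widths, and it controls outdated subexpressions as well.

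Several questions remain. The worst ratio $K/\kappa^*$ on reversible systems lies between the orders $\sqrt{\log p}$ and $\log^2p$, and we have not determined it. Proposition 8 does not cover the first-in first-out queue, for which we prove only the general lower bound. Lastly, our analysis says nothing about the early phase of propagation on large boxes, or about its combination with splitting and Newton steps.
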